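# Discrete-Time Lossless Convexification for Pointing Constraints in Any Control Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Discrete-time lossless convexification (DT-LCvx) replaces a non-convex optimal control problem by a convex one and bounds the number of grid points at which the relaxed control is inadmissible. For a control that is either off or inside an annular sector, the known bound is $2n_x-2$, where $n_x$ is the state dimension, and it covers only planar controls. This paper proves the sharp bound $n_x-1$ in every control dimension. With one controllability condition, it holds for every optimal solution at all but finitely many pointing angles. Without controllability, one linear program produces an optimal solution that obeys it. For sampled systems, the violations can be removed entirely: at most $2n_x-1$ additional grid points give an admissible control with exactly the relaxed final state and cost. A time-varying example needs $2n_x-2$ points.

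## I. Introduction

Onboard guidance relies on convex programs because they can be solved quickly and to global optimality. A lower bound on thrust, however, makes the control set non-convex. Lossless convexification (LCvx) relaxes this set and shows that the optimal control still belongs to it. In continuous time, the method covers annular constraints [1], pointing constraints [2], and semi-continuous inputs [3].

After discretization, the relaxed control can be inadmissible at some grid points. Luo, Echigo, and Açıkmeşe [4] bounded their number by $n_x-1$ for annular constraints, after a small perturbation of the dynamics. Kiami [5] treated piecewise linear controls, and Upadhyay, Ganguly, and Chatterjee [6] studied constraint enforcement between samples. These works do not consider on-off controls in a pointing cone.

The closest work is that of Luo, Spada, and Açıkmeşe [7]. Under Slater, transversality, and controllability assumptions, their main theorem allows $n_x-1$ violations for the classical pointing constraint. For *dual-mode* control, which may also be switched off, it allows $2n_x-2$ violations and requires the control to lie in $\mathbb R^2$. Higher dimensions are left open [7, Remark 3], because the argument uses one controllability condition for each boundary ray of the cone. The remaining violations are repaired by projection, with a final-state error of order $1/N$ for $N$ time steps [7, Remark 2].

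**Contributions:** We improve this theorem in two ways.

First, we lower the dual-mode bound from $2n_x-2$ to $n_x-1$ and prove it in every control dimension. Controllability along the cone axis alone gives the bound for every optimal solution, apart from finitely many pointing angles. We show that the bound is attained and that the exceptional angles cannot be omitted. For arbitrary systems and angles, a linear program selects an optimal solution with the same bound. This selection step is the classical vertex argument behind the Shapley–Folkman lemma [8], [9].

Second, we remove all violations with no final-state error and no increase in cost. At most $2n_x-1$ additional grid points suffice for either formulation, whatever the value of $N$, and none of the three assumptions is needed. The proof adapts the repeated halving of Stromquist and Woodall [10], who cut one common fraction from several measures. Applying their result to each violating interval would use on the order of $n_x^2$ points. We obtain a linear count by treating all intervals at once, each with its own fraction.

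**Notation:** The Euclidean norm is $\|\cdot\|$, and $[C_i]_{i\in I}$ is a horizontal concatenation of matrices. Step functions are right-continuous and have finitely many jumps.

## II. Problem formulation

We use the problems of [7], with any control dimension $n_u\ge2$. The states $x_i\in\mathbb R^{n_x}$ and controls $u_i\in\mathbb R^{n_u}$ satisfy
$$
x_{i+1}=Ax_i+Bu_i+z_i\quad(1\le i\le N),\qquad x_1=x_{\rm init},\qquad G(x_{N+1})=0, \tag{1}
$$
where $G$ is affine. The costs $m$ and $l_i$ are convex and $C^1$, and each $l_i$ is strictly increasing on $[\rho_{\min},\infty)$, where $0<\rho_{\min}<\rho_{\max}$.

Fix a unit vector $\xi$ and $\gamma\in(0,1)$. Let the columns of $M$ be an orthonormal basis of $\xi^\perp$, and put $\tau=\sqrt{1-\gamma^2}/\gamma$. The pointing cone and the annular sector are
$$
K=\{u:\xi^\top u\ge\gamma\|u\|\}=\{u:\|M^\top u\|\le\tau\,\xi^\top u\},\qquad U=\{u\in K:\rho_{\min}\le\|u\|\le\rho_{\max}\}.
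$$

**Problem 1 (P1):** Minimize $m(x_{N+1})+\sum_i l_i(\|u_i\|)$ subject to (1) and $u_i\in U$.

**Problem 2 (P2):** Minimize $m(x_{N+1})+\sum_i l_i(\max(\|u_i\|,\rho_{\min}))$ subject to (1) and $u_i\in U\cup\{0\}$.

Their respective convex relaxations follow.

**Problem 3 (P3):** Minimize $m(x_{N+1})+\sum_i l_i(\sigma_i)$ subject to (1) and $(u_i,\sigma_i)\in V_3$, where
$$
V_3=\{(u,\sigma):\rho_{\min}\le\sigma\le\rho_{\max},\ \|u\|\le\sigma,\ \xi^\top u\ge\gamma\sigma\}.
$$

**Problem 4 (P4):** Minimize the same objective subject to (1) and $(u_i,\sigma_i)\in V_4$, where
$$
V_4=\{(u,\sigma):\rho_{\min}\le\sigma\le\rho_{\max},\ \|u\|\le\sigma,\ u\in K\}.
$$

We write $V$ for either set and $V(\sigma)=\{u:(u,\sigma)\in V\}$ for its slices. Eliminating the states gives, for a constant $\bar x$,
$$
x_{N+1}=\bar x+\sum_{i=1}^N C_iu_i,\qquad C_i=A^{N-i}B. \tag{2}
$$
Our guarantees hold for arbitrary matrices $C_i$, so they also cover time-varying dynamics.

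Let $(x^*,u^*,\sigma^*)$ be an optimal solution of P3 or P4, with cost $J^*$. A control value is *admissible* if it lies in $U$ (for P3) or in $U\cup\{0\}$ (for P4). A *violation* is an index $i$ at which $u_i^*$ is inadmissible.

Both relaxations enforce $u_i\in K$ and $\|u_i\|\le\rho_{\max}$, and P3 excludes $u_i=0$. Thus $i$ is a violation exactly when $0<\|u_i^*\|<\rho_{\min}$. Lowering $\sigma_i$ to $\max(\|u_i\|,\rho_{\min})$ preserves feasibility, so
$$
\sigma_i^*=\max(\|u_i^*\|,\rho_{\min}). \tag{3}
$$

**Lemma 1** (Two-Point Decomposition). *At a violation, $u_i^*=a_i+\alpha_ib_i$ with $0<\alpha_i<1$, where $a_i$ and $a_i+b_i$ are admissible and belong to $V(\rho_{\min})$.*

*Proof.* For P4, take $a_i=0$ and $b_i=\rho_{\min}u_i^*/\|u_i^*\|$. For P3, take a line through $u_i^*$ perpendicular to $\xi$. It meets the sphere of radius $\rho_{\min}$ once on each side of $u_i^*$. Both intersection points satisfy $\xi^\top u=\xi^\top u_i^*\ge\gamma\rho_{\min}$. ∎

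## III. Theoretical guarantees for LCvx validity

We first study violations on the given grid, then grid refinement, and then prove the main theorem. The next two assumptions are those of [7].

**Assumption 1** (Slater's Condition). Some solution of (1) has $(u_i,\sigma_i)$ in the interior of $V$ for every $i$.

**Assumption 2** (Transversality). Either $\sigma_i^*>\rho_{\min}$ for some $i$, or $x^*_{N+1}$ is not a minimizer of $m$ on $\{G=0\}$.

The following lemma is also from [4], [7]. We include the proof to show that it does not depend on $n_u$.

**Lemma 2.** *Under Assumptions 1 and 2, there is $\eta\neq0$ such that, with $p_i=C_i^\top\eta$, each pair $(u_i^*,\sigma_i^*)$ minimizes $l_i(\sigma)+p_i^\top u$ over $V$.*

*Proof.* Substitute (2). Slater's condition gives a multiplier $\mu$ such that $(u^*,\sigma^*)$ minimizes
$$
m(x_{N+1})+\mu^\top G(x_{N+1})+\sum_i l_i(\sigma_i)
$$
over $V^N$. Let $\eta$ be the gradient of $m+\mu^\top G$ at $x^*_{N+1}$. The convex function $\sum_i(l_i(\sigma_i)+p_i^\top u_i)$ has the same gradient at $(u^*,\sigma^*)$ as the displayed function, so it is also minimized there. If $\eta=0$, then every $\sigma_i^*$ equals $\rho_{\min}$ and $x^*_{N+1}$ minimizes $m$ on $\{G=0\}$. Assumption 2 excludes this. ∎

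**Lemma 3** (Violation Equation). *In the setting of Lemma 2, every violation $i$ of P4 satisfies*
$$
\xi^\top p_i=\tau\|M^\top p_i\|. \tag{4}
$$

*Proof.* The point $u_i^*$ minimizes $p_i^\top u$ over $\{u\in K:\|u\|\le\rho_{\min}\}$. The norm bound is inactive, so by convexity $u_i^*$ is a minimizer over $K$. Since $K$ is a cone, the minimum is zero. Since $u_i^*\ne0$, this minimum is also attained on the section
$$
\{u\in K:\xi^\top u=1\}=\{\xi+My:\|y\|\le\tau\}.
$$
The minimum over this section equals $\xi^\top p_i-\tau\|M^\top p_i\|$. ∎

Equation (4) accounts for all boundary rays of $K$ at once, which allows us to use a single controllability condition.

**Definition 1.** A direction $w$ is *fully controllable* if any $n_x$ of the vectors $C_1w,\dots,C_Nw$ are linearly independent.

If all eigenvalues of $A$ are real and positive, ordinary controllability of $(A,Bw)$ is enough. Indeed, for $\eta\ne0$, the function $s\mapsto\eta^\top A^sBw$ is then a nonzero solution of a constant-coefficient differential equation of order $n_x$ with real characteristic roots. By Rolle's theorem, it has at most $n_x-1$ real zeros.

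In [7, Assumption 5], both edges of the planar sector must be fully controllable. We impose the condition on the axis.

**Assumption 3** (Axial Controllability). The direction $\xi$ is fully controllable.

**Theorem 1.** *Under Assumption 3, there is a set $\Gamma\subset(0,1)$, determined by $\xi$ and the $C_i$, such that*
$$
|\Gamma|\le n_x2^{n_x-1}\binom N{n_x}
$$
*and, for $\gamma\notin\Gamma$, no $\eta\ne0$ satisfies (4) at $n_x$ distinct indices.*

*Proof.* Write $n=n_x$. We use the resultant of $n$ quadratic forms in $n$ variables [11, Ch. 3, Theorems 2.3 and 3.1]. It is a polynomial of total degree $n2^{n-1}$ in their coefficients, and it vanishes exactly when the forms have a common nonzero complex root.

Fix a set $I$ of $n$ indices. Squaring (4) shows that any solution $\eta$ is a common root of
$$
q_i(\eta)=(\xi^\top C_i^\top\eta)^2-\tau^2\,\eta^\top C_iMM^\top C_i^\top\eta,\qquad i\in I.
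$$
The resultant of these forms is a polynomial $R_I$ in $\tau^2$, of degree at most $n2^{n-1}$. At $\tau=0$, the forms are the squares of $n$ independent linear forms, by Assumption 3. Their only common complex root is zero, so $R_I(0)\ne0$. Hence $R_I$ has at most $n2^{n-1}$ roots. The map $\gamma\mapsto\tau^2$ is injective, and we let $\Gamma$ consist of the values of $\gamma$ at which some $R_I$ vanishes. ∎

We now turn to grid refinement. Suppose that the dynamics come from a zero-order hold of
$$
\dot x=A_c(t)x+B_c(t)u+z_c(t),\qquad 0\le t\le t_f, \tag{5}
$$
with integrable coefficients. Put $h=t_f/N$ and $T_i=[(i-1)h,ih)$. Variation of constants gives an integrable matrix function $F$ with
$$
x(t_f)=\bar x+\int_0^{t_f}F(t)u(t)\,dt,\qquad C_i=\int_{T_i}F(t)\,dt.
$$
The cost of a step control is
$$
J(u)=m(x(t_f))+\sum_{i=1}^N\frac1h\int_{T_i}l_i\big(\max(\|u(t)\|,\rho_{\min})\big)\,dt.
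$$
For admissible controls that are constant on each $T_i$, this is the cost of P1 or P2.

For any step function $u$, let $c(u)$ count its jumps that are not at grid points. Then $u$ is a zero-order hold on a grid with $c(u)$ additional points.

For $d=1$, the next lemma is the Hobby–Rice theorem [12]. The proof is that of Pinkus [13], with unit vectors in place of signs.

**Lemma 4.** *Let $f:[0,t_f]\to\mathbb R^{n\times d}$ be integrable. There is a step function $e$, taking unit values in $\mathbb R^d$ and having at most $\lfloor n/d\rfloor$ jumps, such that $\int fe\,dt=0$.*

*Proof.* Put $r=\lfloor n/d\rfloor$. For a unit vector $y=(y_0,\dots,y_r)\in(\mathbb R^d)^{r+1}$, split $[0,t_f)$ into consecutive intervals of lengths $t_f\|y_j\|^2$. Let $e_y=y_j/\|y_j\|$ on the $j$th interval whenever it is nonempty.

The map $y\mapsto\int fe_y\,dt$ is odd. It is continuous, because the contribution of the $j$th interval tends to zero as $y_j\to0$. Its domain is a sphere of dimension $(r+1)d-1\ge n$, so it has a zero by the Borsuk–Ulam theorem. ∎

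**Theorem 2** (Exact Rounding). *Let $f:[0,t_f]\to\mathbb R^n$ be integrable and let $\alpha\in[0,1]^N$. There is a step function $\theta$ with values in $\{0,1\}$ such that*
$$
c(\theta)\le2n-1,\qquad \int_0^{t_f}f\theta\,dt=\sum_{i=1}^N\alpha_i\int_{T_i}f\,dt. \tag{6}
$$

*Proof.* Let $\mathcal A$ be the set of $\alpha\in[0,1]^N$ for which such a function exists. It contains $0$.

We first show that $\mathcal A$ is closed. Take a convergent sequence in $\mathcal A$, with corresponding functions $\theta_k$. Pass to a subsequence along which, on each $T_i$, the initial value and the number of jumps are fixed and the jump times converge. Outside a finite set, $\theta_k$ then converges to a binary step function with at most $2n-1$ off-grid jumps. Dominated convergence gives (6) for the limit.

Next we show that
$$
\alpha\in\mathcal A,\quad\omega\in\{0,1\}^N\quad\Longrightarrow\quad\tfrac12(\alpha+\omega)\in\mathcal A. \tag{7}
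$$
Let $\theta$ satisfy (6) for $\alpha$, and regard $\omega$ as the function equal to $\omega_i$ on $T_i$. Lemma 4 with $d=1$ gives a sign function $e$ with at most $n$ jumps and $\int f(\theta-\omega)e\,dt=0$. Define
$$
\theta^\pm=\tfrac12(\theta+\omega)\pm\tfrac12e(\theta-\omega).
$$
The pair $(\theta^+,\theta^-)$ equals $(\theta,\omega)$ where $e=1$, and $(\omega,\theta)$ where $e=-1$. Both functions are therefore binary, and both have the integral required for $(\alpha+\omega)/2$.

Now count their off-grid jumps together. A jump time of $e$ contributes at most two. Near any other off-grid time, one function coincides with $\theta$ and the other with $\omega$, which is locally constant. Such a time contributes one if $\theta$ jumps there, and zero otherwise. Thus
$$
c(\theta^+)+c(\theta^-)\le c(\theta)+2n\le4n-1.
$$
One of the two integers on the left is at most $2n-1$, which proves (7).

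Starting from $0$ and iterating (7), we reach every finite sum $\sum_{j=1}^k2^{-j}\omega^{(j)}$ with $\omega^{(j)}\in\{0,1\}^N$. These sums are dense in $[0,1]^N$. Since $\mathcal A$ is closed, it is the whole cube. ∎

**Theorem 3** (Main Theorem). *Let $n_u\ge2$ be arbitrary.*

*(a) Under Assumptions 1–3, if $\gamma$ lies outside the finite set $\Gamma$, then every optimal solution of P4 has at most $n_x-1$ violations.*

*(b) Under Assumptions 1 and 2, and for every $\gamma$, one linear program converts any optimal solution of P3 or P4 into an optimal solution with the same final state and at most $n_x-1$ violations.*

*(c) Let the dynamics come from (5), with none of Assumptions 1–3 imposed. For any optimal solution of P3 or P4, there is a step control $u$ that is admissible at all times and satisfies*
$$
x(t_f)=x^*_{N+1},\qquad J(u)=J^*,\qquad c(u)\le2n_x-1.
$$
*For P3 with $n_u\ge3$, one can achieve $c(u)\le\lfloor n_x/(n_u-2)\rfloor$.*

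*Proof.* (a) Lemma 2 gives $\eta\neq0$. By Lemma 3, it satisfies (4) at every violation. Theorem 1 allows at most $n_x-1$ such indices.

(b) Let $I$ be the set of violations, and take $a_i,b_i,\alpha_i$ from Lemma 1. The polytope
$$
\Big\{s\in[0,1]^I:\ \sum_{i\in I}(s_i-\alpha_i)C_ib_i=0\Big\}
$$
contains $\alpha$. Find a vertex $s$ by linear programming, and replace $u_i^*$ by $a_i+s_ib_i$ for $i\in I$. These controls lie in $V(\rho_{\min})$. The final state and $\sigma^*$ are unchanged, so the new solution is optimal.

A violation can remain only where $0<s_i<1$. The corresponding vectors $C_ib_i$ are linearly independent, since a dependence would allow $s$ to move in two opposite directions within the polytope. By Lemma 2, $p_i^\top u$ is minimized on the segment $[a_i,a_i+b_i]$ at the interior point $u_i^*$. Hence $\eta^\top C_ib_i=0$ for all $i\in I$. The independent vectors thus lie in the hyperplane $\eta^\perp$, so there are at most $n_x-1$ of them.

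(c) At violations, use Lemma 1. At all other indices, put $a_i=u_i^*$, $b_i=0$, and $\alpha_i=0$. Apply Theorem 2 with $f(t)=F(t)b_i$ on $T_i$, and set
$$
u(t)=a_i+\theta(t)b_i,\qquad t\in T_i.
$$
This control is admissible, and $c(u)\le2n_x-1$. By (6),
$$
\int_0^{t_f}Fu\,dt=\sum_iC_i(a_i+\alpha_ib_i)=\sum_iC_iu_i^*,
$$
so the final state is preserved. Lemma 1 and (3) give $\max(\|u(t)\|,\rho_{\min})=\sigma_i^*$ on $T_i$. Therefore $J(u)=J^*$.

For P3 with $n_u\ge3$, put $d=n_u-2$. At each violation, choose $W_i\in\mathbb R^{n_u\times d}$ with mutually orthogonal columns of length $(\rho_{\min}^2-\|u_i^*\|^2)^{1/2}$, all perpendicular to $\xi$ and $u_i^*$. Put $W_i=0$ elsewhere. Apply Lemma 4 with $f(t)=F(t)W_i$ on $T_i$, and set $u(t)=u_i^*+W_ie(t)$.

On a violating interval, $\|u(t)\|=\rho_{\min}$ and $\xi^\top u(t)=\xi^\top u_i^*\ge\gamma\rho_{\min}$. Hence $u$ is admissible and has the same running cost. Lemma 4 preserves the final state and gives the jump count. ∎

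**Remark 1.** Since $\Gamma$ is finite, an arbitrarily small tightening of the cone avoids it, with no change to the dynamics. Also, if any one direction is fully controllable, then the product of the determinants $\det[C_iw]_{i\in I}$ over $|I|=n_x$ is a nonzero homogeneous polynomial in $w$. Almost every axis then satisfies Assumption 3. In particular, for any system meeting the dual-mode controllability assumption of [7], part (a) applies to almost every cone.

**Remark 2.** If each step has its own parameter $\gamma_i$, Assumption 3 can be weakened to
$$
\operatorname{rank}[C_i]_{i\in I}\ge|I|\quad\text{whenever }|I|\le n_x. \tag{8}
$$
The conclusion of (a) then holds for almost every $(\gamma_1,\dots,\gamma_N)$.

To see this, note that Lemmas 2 and 3 are unaffected. Suppose a unit vector $\eta$ satisfies (4) at $n_x$ indices. Split them into $I_0$, where $p_i=0$, and $I_1$, where $p_i\neq0$. By (8), the subspace $\{\eta:p_i=0,\ i\in I_0\}$ has dimension at most $|I_1|$. Thus $I_1$ is nonempty, and the unit sphere of this subspace has dimension below $|I_1|$. The map $\eta\mapsto(\xi^\top p_i/\|p_i\|)_{i\in I_1}$ is smooth where it is defined on that sphere, so its image is a null set. By (4), this image contains $(\sqrt{1-\gamma_i^2})_{i\in I_1}$. There are finitely many pairs $(I_0,I_1)$, which proves the claim.

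**Remark 3.** The control in (c) costs no more than any feasible control of P1 or P2 on the original grid, and it exists even if that problem is infeasible. We do not claim that it is optimal on the refined grid, and the new intervals may be short. In general (c) is an existence result. Section IV-D gives a closed form for the landing model of [7].

## IV. Sharpness analyses and example

In this section $n=n_x$. Sections IV-A to IV-C use $l_i(\sigma)=\sigma$.

### A. Sharpness of the violation bound

**Proposition 1.** *Let $N\ge n\ge2$, and take any system satisfying Assumption 3. For every sufficiently small $\tau$, there is an instance of P4 satisfying Assumptions 1 and 2 in which every optimal solution has exactly $n-1$ violations.*

*Proof.* Consider (4) for $i<n$, together with $\xi^\top p_n=1$. The left sides form an invertible linear map of $\eta$, and the right sides have Lipschitz constant $O(\tau)$. For small $\tau$, the contraction principle gives a solution $\eta\ne0$. For small $\tau$ we also have $\gamma\notin\Gamma$, so (4) fails at every $i\ge n$. Rescale $\eta$ by a positive factor so that all $\|p_i\|<1$.

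The minimum of $\sigma+p_i^\top u$ over $u\in V_4(\sigma)$ is a positive multiple of $\sigma$. All minimizers over $V_4$ therefore have $\sigma=\rho_{\min}$. Choose minimizers $\hat u_i$ as follows.

- For $i<n$, use (4) to choose $\hat u_i\in K$ with $p_i^\top\hat u_i=0$ and $\|\hat u_i\|=\rho_{\min}/2$.
- For $i\ge n$, the minimizer is unique. It is zero if $\xi^\top p_i>\tau\|M^\top p_i\|$. Under the opposite inequality, the minimizers form a convex subset of the sphere of radius $\rho_{\min}$, hence a single point.

Let $\hat x$ be the resulting final state. Take $G\equiv0$ and $m(x)=\eta^\top x+\|x-\hat x\|^2$. Up to a constant, the objective is
$$
\sum_i(\sigma_i+p_i^\top u_i)+\|x_{N+1}-\hat x\|^2.
$$
Our choice minimizes every term, so every optimal solution $u$ does too. In particular, $x_{N+1}=\hat x$. Assumption 1 is immediate, and Assumption 2 holds because $\nabla m(\hat x)=\eta\neq0$.

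Uniqueness for $i\ge n$ now gives $\sum_{i<n}C_i(u_i-\hat u_i)=0$, with $\|u_i\|\le\rho_{\min}$. Every $w\in K$ satisfies $\big\|w-\|w\|\xi\big\|\le\tau\|w\|$. Consequently,
$$
\sum_{i<n}\big(\|u_i\|-\rho_{\min}/2\big)C_i\xi=O(\tau).
$$
The vectors $C_i\xi$ are independent, so $0<\|u_i\|<\rho_{\min}$ for all $i<n$ when $\tau$ is small. Theorem 3(a) excludes further violations. ∎

### B. Necessity of the exceptional angles

Take $G\equiv0$ and $m(x)=\eta^\top x$ with $\eta\neq0$, so that Assumptions 1 and 2 hold. If (4) holds at every index, then choosing each $u_i\in K$ with $p_i^\top u_i=0$ and norm $\rho_{\min}/2$ is optimal. This solution has $N$ violations. We give two such cases.

*Control in $\mathbb R^2$.* Let $n\ge2$, $N=2n-2$, and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct positive entries. Choose nonzero sums $\phi_k(s)=\sum_j\beta_{kj}\lambda_j^s$ such that $\phi_1$ vanishes at $0,\dots,n-2$ and $\phi_2$ vanishes at $n-1,\dots,2n-3$. By Rolle's theorem, they have no other zeros and no zero coefficients. Scale them so that each is positive at the zeros of the other and all $\beta_{1j}+\beta_{2j}\ne0$.

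Let $w_1,w_2$ be the unit edge directions of $K$. Define $Bw_k=(\beta_{kj})_j$ and $\eta=(1,\dots,1)$. Then $w_1$, $w_2$, and $\xi$ are fully controllable. At each index, the numbers $p_i^\top w_k=\phi_k(N-i)$ are nonnegative and one is zero, so (4) holds. Thus the bound $2n_x-2$ of [7] is attained at an exceptional angle.

*Control in $\mathbb R^3$.* Let $n=3$, $N\ge3$, $\xi=(1,0,0)$, and $\tau=1$, and let $B$ be the identity. With $R$ the rotation about $\xi$ by $2\pi/N$, put
$$
A=L^{-1}RL,\qquad L=\begin{bmatrix}5/4&3/4&0\\3/4&5/4&0\\0&0&1\end{bmatrix}.
$$
Both $L$ and $R$ map $K$ onto itself. If $w=\xi$, or if $w$ is a nonzero boundary vector of $K$, the points $R^kLw$ for $0\le k<N$ are distinct. They lie on a circle whose plane misses the origin, so any three are linearly independent. Hence the axis and all boundary rays are fully controllable.

For $\eta=(1,1,0)$, the function $\eta^\top u$ is nonnegative on $K$ and vanishes on a ray. The same is true of $\eta^\top A^{N-i}u$, so (4) holds at all $N$ indices. Even full controllability along every boundary ray therefore gives no bound independent of $N$ for all optimal solutions.

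### C. Sharpness of the number of additional points

Call a step control a *repair* if it is admissible, meets the terminal constraint, and costs at most $J^*$.

**Proposition 2.** *For every $n\ge3$, $n_u\ge2$, and $\gamma$, there is a time-varying instance of P4 in which every repair has $c(u)\ge2n-2$. There is also a time-invariant instance in which every repair has $c(u)\ge2n-\sqrt{8n}-4$. Both instances satisfy Assumptions 1 and 2.*

*Proof.* Put $v=\xi^\top u$ and $x(0)=0$. A nonzero admissible value has $v\ge\gamma\rho_{\min}$. In both instances, $m$ will be linear and nonconstant on $\{G=0\}$, which gives Assumption 2.

*Time-varying instance.* Let $N=n-1$ and $h=1$. Take a continuous, nonnegative, 1-periodic function $\phi$ with $\phi(0)=1$ and $\int_0^1\phi\,dt<1/(2N)$. Set
$$
\dot x_j=\mathbf 1_{T_j}(t)\,v,\quad x_j(t_f)=\varepsilon\quad(j<n),\qquad \dot x_n=\phi(t)v,\qquad m=x_n(t_f),
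$$
where the subscripts of $x$ now denote components and $\varepsilon>0$ is small. The control $u_i=\varepsilon\xi$ is optimal with $\sigma_i=\rho_{\min}$. With a slightly larger $\sigma_i$, it verifies Assumption 1.

A repair cannot reduce the running cost, so it has $\int\phi v\,dt<\varepsilon/2$. In each $T_j$, it is on for a positive time of at most $\varepsilon/(\gamma\rho_{\min})<1$. It therefore has an off-grid jump in $T_j$. If there were only one, the control would be on only in a short interval adjoining a grid point. There $\phi\ge1/2$ for small $\varepsilon$, which would give $\int\phi v\,dt\ge\varepsilon/2$. Hence each of the $n-1$ intervals contains at least two off-grid jumps.

*Time-invariant instance.* Put $r=\lceil\sqrt{n/8}\,\rceil$, $k=n-2r\ge1$, and $t_f=2\pi k$. The vector
$$
\psi(t)=(1,t,\dots,t^{k-1},\cos t,\sin t,\dots,\cos rt,\sin rt)
$$
satisfies $\dot\psi=D\psi$ for a constant matrix $D$. With $A_c=-D$, $B_c=\psi(t_f)\xi^\top$, and $z_c=0$, we get $x(t_f)=\int\psi v\,dt$. Let $\phi(t)=(1+\cos t)^r$ and $m=\int\phi v\,dt$, which is linear in $x(t_f)$.

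Take $h=2\pi/P$ with $P$ odd. The zeros $s_j=(2j-1)\pi$ of $\phi$ are then the midpoints of $k$ grid intervals, which we call central. Let $\hat u=\varepsilon\xi$ on these intervals and $\hat u=0$ elsewhere. Constrain the first $k$ components of $x(t_f)$ to the values produced by $\hat u$.

The central intervals have the smallest mean value $\bar\phi$ of $\phi$, and $\int v\,dt$ is fixed. Thus $\hat u$ is optimal with $\sigma_i=\rho_{\min}$. A polynomial of degree below $k$ with zero mean on $k$ disjoint intervals vanishes identically. The central controls can therefore compensate for small positive multiples of $\xi$ on all other intervals, which gives Assumption 1.

For a repair, consider the nonnegative measure $\nu=v\,dt/(\varepsilon h)$. Its first $k$ moments are prescribed independently of $\varepsilon$, its mass is $k$, and
$$
\int\phi\,d\nu\le k\bar\phi. \tag{9}
$$
As $h\to0$, any weak limit of measures with these properties is supported on $\{s_1,\dots,s_k\}$. Its first $k$ moments force it to have unit mass at each $s_j$. Moreover, the minimum of $\phi$ over the grid points is $\phi_0=(1-\cos(h/2))^r$, and $\bar\phi/\phi_0\to1/(2r+1)$.

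Given $\delta>0$, weak compactness thus lets us fix $h$, independently of $\varepsilon$, with two properties:

- Every such measure gives mass at least $1-\delta$ to each window $(s_j-\pi,s_j+\pi)$.
- We have $\bar\phi\le(1+\delta)\phi_0/(2r+1)$.

Now take $\varepsilon$ small. The total on-time is at most $k\varepsilon h/(\gamma\rho_{\min})<h$, so each window contains an off-grid jump. In a window with only one, the control is on only next to a grid point, where $\phi\ge(1-\delta)\phi_0$. This window contributes at least $(1-\delta)^2\phi_0$ to (9). For small $\delta$, there are consequently at most $k/(2r)$ such windows. Hence
$$
c(u)\ge2k-\frac k{2r}\ge2n-4r-\frac n{2r}\ge2n-\sqrt{8n}-4.\qquad∎
$$

### D. Landing with control in $\mathbb R^3$

The vehicle in [7] obeys $\ddot y=-k_d\dot y+u+g$ with $k_d>0$. Its three-dimensional version, with $n_x=6$, was treated there as a heuristic. Suppose Assumptions 1 and 2 hold.

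The control affects the state through an invertible linear function of $\int u\,dt$ and $\int e^{k_dt}u\,dt$. Thus each $C_i$ has rank 3, and any two together have rank 6. Assumption 3 fails for this model, but (8) holds. By Remark 2, every optimal solution has at most five violations for almost all step-dependent angles. For any fixed angle, Theorem 3(b) produces a solution with at most five. Neither statement perturbs the dynamics.

These violations can be removed explicitly. On a violating interval, put $\alpha=\|u_i^*\|/\rho_{\min}$. Apply $u_i^*/\alpha$ for a duration $\alpha h$, starting at the offset
$$
s=\frac1{k_d}\log\frac{\alpha\,(e^{k_dh}-1)}{e^{k_d\alpha h}-1},
$$
and keep the control off otherwise. The mean of $e^{k_dt}$ over the interval lies between its means over the first and last subintervals of length $\alpha h$. Hence $0\le s\le(1-\alpha)h$, and the pulse fits in the interval.

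The pulse matches both integrals, so it preserves the cost and the state at every original grid point. At most ten additional points are used. Matching a second-order system by the width and position of a pulse is a known device in pulse-width modulation [14].

## V. Conclusion

This paper proved the sharp violation bound $n_x-1$ for dual-mode DT-LCvx in every control dimension. Under Slater's condition and transversality, some optimal solution always obeys the bound. With axial controllability, all optimal solutions do, apart from finitely many pointing angles. For sampled systems, $2n_x-1$ additional grid points remove all violations while preserving the final state and cost. The factor 2 is optimal even for time-invariant systems. Whether the exact worst case for time-varying systems is $2n_x-2$ or $2n_x-1$ remains open.

## References

[1] B. Açıkmeşe and S. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

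[2] B. Açıkmeşe, J. M. Carson, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

[3] D. Malyuta and B. Açıkmeşe, "Lossless convexification of optimal control problems with semi-continuous inputs," *IFAC-PapersOnLine*, vol. 53, no. 2, pp. 6843–6850, 2020.

[4] D. Luo, K. Echigo, and B. Açıkmeşe, "Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems," *Automatica*, vol. 183, 2026; arXiv:2410.09748.

[5] S. Kiami, "Lossless convexification for linear systems with piecewise linear controls," arXiv:2411.18004, 2024.

[6] V. Upadhyay, S. Ganguly, and D. Chatterjee, "Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control," arXiv:2607.12109, 2026.

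[7] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete-time lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

[8] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, pp. 25–38, 1969.

[9] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, pp. 355–378, 2016.

[10] W. Stromquist and D. R. Woodall, "Sets on which several measures agree," *J. Math. Anal. Appl.*, vol. 108, pp. 241–248, 1985.

[11] D. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. Springer, 2005.

[12] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, pp. 665–670, 1965.

[13] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.*, vol. 60, pp. 82–84, 1976.

[14] M. Suzuki and M. Hirata, "Exact linearization of PWM control systems by input transformation" (in Japanese), *Trans. Soc. Instrum. Control Eng.*, vol. 52, no. 4, pp. 205–212, 2016.
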